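# A Sharp Staircase Law for Probabilistic Lipschitzness and the Stable Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable rank of an embedding has been proposed as a cheap indicator of robustness, on the hypothesis that a large stable rank forces low astuteness. We prove this hypothesis for Gaussian and spherical data and determine the optimal trade-off. For uniform data on the sphere in $\mathbb R^n$, the largest astuteness at radius $r$ of a normalised embedding of stable rank $s$ is $\min\{1,(n^\kappa/s)^{r^2/(4-r^2)}\}$, up to logarithmic factors. The integer $\kappa$ jumps at an explicit sequence of Lipschitz constants, so the optimal astuteness curve is a staircase. The upper bound holds for every architecture. Its first step is dimension-free and holds for every hypercontractive data model. We deduce limits on the robustness of SHAP, LIME, SmoothGrad and Integrated Gradients. The proof rests on an inverse theorem for tensor powers of vector-valued functions.

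## 1 Introduction

Predictions of neural networks are routinely interpreted with post hoc explainability models such as SHAP [2], LIME [3], SmoothGrad [4] and Integrated Gradients [5]. An explanation is of little use if a nearby input receives a very different one. Probabilistic Lipschitzness [6] and astuteness [7] measure this kind of robustness, for networks and explainers respectively, by the fraction of nearby pairs that obey a Lipschitz inequality.

The stable rank of the embedding matrix is easy to compute and requires no nearby pairs. Building on observations in [8], Simpson et al. [1] proposed it as a heuristic for robustness. Their hypothesis is that a large stable rank lowers astuteness and so makes explanations less robust. They support it with experiments and with a lower bound on the Lipschitz constant. However, that bound is a ratio of averaged pairwise distances. For normalised embeddings it stays bounded however large the stable rank becomes, and it gives no rate for astuteness.

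We determine how astute an embedding of a given stable rank can be. Let the data be uniform on the unit sphere of $\mathbb R^n$, fix $0<r<\sqrt2$, and put

$$\rho=1-\frac{r^2}{2},\qquad \lambda_0=0,\qquad \lambda_\kappa=\sqrt{1+\rho+\dots+\rho^{\kappa-1}}. \tag{1}$$

For $\lambda_\kappa<\lambda<\lambda_{\kappa+1}$ and large $n\ge\log^2 s$, the best astuteness of a unit-norm embedding of stable rank at least $s$ is

$$\sup_\phi A_{r,\lambda}(\phi)=\min\Big\{1,\Big(\frac{n^\kappa}{s}\Big)^{\frac{1-\rho}{1+\rho}}\Big\}\quad\text{up to powers of }\log(ns).$$

Relaxing the Lipschitz constant therefore gains almost nothing until it crosses the next $\lambda_\kappa$. At that point it gains a power of the dimension.

We make three contributions.

1. We prove the upper bound for arbitrary measurable embeddings (Theorem 5.1). The main tool is an inverse theorem for tensor powers (Theorem 4.2).
2. We construct embeddings that attain the bound on every step (Theorems 5.2 and 6.1).
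3. We show that the stable rank of a network limits the robustness of its explanations, and that a held-out embedding matrix certifies a large stable rank (Theorem 6.2 and Proposition 6.3).

Section 2 reviews related work and Section 3 gives the definitions. Section 4 proves the inverse theorem. Section 5 proves the main bound and its sharpness. Section 6 applies them to astuteness and to explainability models, and Section 7 concludes.

### 1.1 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The spectral norm is $\|\cdot\|_{\rm op}$, and $\Pi_V$ is the orthogonal projection onto $V$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. Standard Gaussian vectors $Z,Z'$ are *$\rho$-correlated* if $Z'=\rho Z+\sqrt{1-\rho^2}Z''$, with $Z''$ an independent copy of $Z$. Throughout, $0<\rho<1$ and

$$\theta=\frac{1-\rho}{1+\rho}.$$

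All spaces are standard Borel and all maps are measurable. Unnumbered constants $C,c>0$ may change from line to line. They never depend on the dimensions, the embedding or its stable rank.

## 2 Related Work

**Explainer robustness:** Khan et al. [7], Agarwal et al. [9] and Lin et al. [10] derive robustness of explainers from regularity of the network. Our bounds go in the other direction and show when robustness is impossible.

**Rank and the Lipschitz constant:** The closest works are [1] and [8]. Sanyal et al. [11] study the stable rank of weight matrices. Bubeck and Sellke [12] bound the Lipschitz constant of an interpolating model from below in terms of its parameter count. Soleymani et al. [13] show that normalisation layers can produce very large Lipschitz constants. None of these works bounds astuteness in terms of the stable rank.

**Noise stability:** Let $\phi$ be a unit-norm embedding of Gaussian data with stable rank $s$, and let $K=\langle\phi(Z),\phi(Z')\rangle$. Two facts about $K$ are classical. The Hermite expansion [14] gives $\mathbb EK\le\rho^{\kappa+1}+\binom{n+\kappa}{\kappa}/s$. This controls only the mean, and gives no vanishing tail probability when $s$ is polynomial in $n$. For *one-hot* embeddings, hypercontractivity gives $\mathbb P(K=1)\le s^{-\theta}$. This is the bound behind the known limits on common randomness [15] and locality-sensitive hashing [16]. Theorem 5.1 gives the sharp tail for arbitrary embeddings, at every threshold in $(0,1)$ that is not a power of $\rho$. We know of no earlier result of this kind.

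**Techniques:** Long random walks were used to relate eigenvalues to small sets by Arora, Barak and Steurer [17]. The Gaussian test functions in our case $\kappa=0$ follow the idea of the rounding in [18]; see also Miclo [19] on hyperbounded operators. Lemma 4.1 is a form of Latała's estimate for Gaussian tensors [20], and its variational proof follows Aden-Ali [21]. The random partition in Section 5.2 is spherical hashing [22].

## 3 Probabilistic Lipschitzness, Astuteness and the Stable Rank

**Definition 3.1** ([6], [7]). The *astuteness* of a map $F$ under a data distribution $\mu$ is

$$A_{r,\lambda}(F)=\mathbb P_{x,y\sim\mu}\big(|F(x)-F(y)|\le\lambda|x-y|\ \big|\ |x-y|\le r\big).$$

The map is *probabilistically $\lambda$-Lipschitz* with probability $1-\alpha$ if $A_{r,\lambda}(F)\ge1-\alpha$.

**Definition 3.2.** For $\phi:\Omega\to\mathbb R^m$ let $\Sigma_\phi=\mathbb E_\mu[\phi\phi^T]$. The *stable rank* of $\phi$ is $s(\phi)=\operatorname{tr}\Sigma_\phi/\|\Sigma_\phi\|_{\rm op}$.

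This is the population version of $|\mathbf X|^2/\|\mathbf X\|_{\rm op}^2$ for the embedding matrix $\mathbf X$. The quantity reported in [1] is its square root. If $|\phi|=1$, then $s(\phi)=1/\|\Sigma_\phi\|_{\rm op}$.

Some assumption on the data is necessary. If the data consist of $s$ distant clusters of equal mass, the one-hot cluster label has stable rank $s$ and astuteness one. We use the following conditions.

**Definition 3.3.** A *pair law* is a symmetric probability measure $P$ on $\Omega^2$ with marginals $\mu$. Let $T$ be its Markov operator, and let $P^{(\ell)}$ be the joint law of the endpoints of $\ell$ steps of the stationary chain. For $B,R\ge1$ consider:

* **(A1)** $\|Tf\|_{L^b(\mu)}\le B\|f\|_{L^a(\mu)}$ whenever $1<a\le b<\infty$ and $a-1\ge\rho^2(b-1)$.
* **(A2)** There is a map $G:\mathbb R^n\to\Omega$ sending $\gamma$ to $\mu$ such that, for every $\ell\ge1$, the measure $P^{(\ell)}$ is at most $R^\ell$ times the law of $(G(Z),G(Z'))$ for $\rho^\ell$-correlated $Z,Z'$.

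The law of $\rho$-correlated Gaussians satisfies both conditions with $B=R=1$, by Nelson's hypercontractive inequality [23]. This covers data produced by any generator from $n$ Gaussian latent variables and perturbed in the latent space, since the generator can be absorbed into $\phi$. Condition (A1) also holds with $B=1$ for random bit flips on the Boolean cube [14], and for Langevin perturbations of any distribution with a logarithmic Sobolev inequality [24].

The pairs of Definition 3.1 also qualify when the data are spherical.

**Lemma 3.4.** *Let $\mu$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. Let $P_r$ be the law of two independent points conditioned on $|x-y|\le r$, where $0<r<\sqrt2$. With $\rho=1-r^2/2$, the law $P_r$ satisfies (A1) with $B=2$ and (A2) with $R=C_\rho n$.*

*Proof.* The conditioning event is $\langle x,y\rangle\ge\rho$. Take $G(z)=z/|z|$. A $\rho$-correlated pair has density

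$$\mathcal M(z,z')=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle z,z'\rangle-\rho^2|z|^2-\rho^2|z'|^2}{2(1-\rho^2)}$$

with respect to $\gamma\otimes\gamma$. Hence the law $P'$ of its two directions has a density with respect to $\mu\otimes\mu$ that is an increasing function of $t=\langle x,y\rangle$.

Split $Z''$ into its component $\zeta$ along $Z$ and its orthogonal part $Z^\perp$. The event $t\ge\rho$ reads $\rho(|Z|-|Z^\perp|)+\sqrt{1-\rho^2}\,\zeta\ge0$. The three variables are independent and $|Z|$ stochastically dominates $|Z^\perp|$. Thus $P'(t\ge\rho)\ge1/2$.

Let $f,g\ge0$. The rearrangement inequality of Baernstein and Taylor [25] states that, for bounded nondecreasing $k$, the integral of $f(x)g(y)k(\langle x,y\rangle)$ does not decrease when $f,g$ are replaced by their symmetric decreasing rearrangements $f^*,g^*$ about a common pole. The function $F(t)=\mathbb E[f^*(x)g^*(y)\mid t]$ is nondecreasing, being a mixture of volumes of intersections of two caps whose centres have inner product $t$. Since $P'(\cdot\mid t\ge\rho)$ has an increasing density with respect to $P_r$,

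$$\mathbb E_{P_r}f(x)g(y)\le\mathbb E_{P_r}F\le\mathbb E_{P'}[F\mid t\ge\rho]\le2\,\mathbb E_{P'}f^*(x)g^*(y).$$

Nelson's inequality and duality give (A1).

For (A2), note that

$$(\mu\otimes\mu)(t\ge\rho)\ge\frac1\pi\int_\rho^1t(1-t^2)^{(n-3)/2}dt\ge\frac{(1-\rho^2)^{n/2}}{\pi n}.$$

A Gaussian radius lies within $2$ of $\sqrt n$ with probability at least $1/2$. If both radii do so and $t\ge\rho$, then $\mathcal M\ge c_\rho(1-\rho^2)^{-n/2}$. Integrate $\prod_{i=1}^\ell\mathcal M(z_{i-1},z_i)$ over such radii. This shows that the directions of the Gaussian chain have a density at least $(C_\rho n)^{-\ell}$ times that of the $P_r$ chain. ∎

## 4 An Inverse Theorem for Tensor Powers

If a vector-valued function behaves like a polynomial of degree $\kappa+1$ and high rank, its $j$-th tensor power should have degree about $(\kappa+1)j$. We show that if the tensor power has noticeable weight at a smaller degree, then on some set the function has a component in a subspace of dimension about $n^\kappa$.

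### 4.1 Gaussian contractions

We call the factors of a tensor product its *legs*. For a partition $\pi$ of the legs of a tensor $\mathbf A$ into $|\pi|$ blocks, and for $q\ge1$, define

$$\|\mathbf A\|_\pi=\max_{|U_b|=1}\Big\langle\mathbf A,\bigotimes_{b\in\pi}U_b\Big\rangle,\qquad\Phi_q(\mathbf A)=\max_\pi q^{|\pi|}\|\mathbf A\|_\pi .$$

Here $U_b$ is a tensor on the legs in $b$. The partition into singletons gives the injective norm $\|\cdot\|_{\rm inj}$. Square brackets denote contraction of legs with vectors.

**Lemma 4.1.** *Suppose $\mathbf A$ has between $2$ and $L$ legs, and one leg is contracted with a standard Gaussian vector $Z$. Then $\mathbb E\,\Phi_q(\mathbf A[Z])\le4L\,\Phi_q(\mathbf A)$.*

*Proof.* Normalise so that $\Phi_q(\mathbf A)=1$. A partition $\pi$ of the other legs into $k$ blocks turns $\mathbf A$ into a vector-valued $k$-linear map $\mathbf A_\pi$. Fix unit tensors $U_1,\dots,U_k$ and put

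$$\xi_i=U_i+\frac{g_i}{q\sqrt L},\qquad a(\pi,\xi)=q^k\mathbf A_\pi(\xi_1,\dots,\xi_k),$$

where the $g_i$ are independent standard Gaussian tensors. Then $\mathbb E_\xi a=q^k\mathbf A_\pi(U_1,\dots,U_k)$.

Expand $a$ according to the set $I$ of arguments in which $g_i$ appears. The terms are orthogonal. The mean square of $\mathbf A_\pi(g_I,U_{I^c})$ is at most $\|\mathbf A\|_{\pi'}^2$, where $\pi'$ merges the blocks in $I$ with the contracted leg. Since $|\pi'|=k-|I|+1$,

$$\mathbb E_\xi|a|^2\le q^{2k}\sum_I(q^2L)^{-|I|}q^{-2(k-|I|+1)}\le e/q^2.$$

Let $\mathbb E_0$ refer to a uniformly random partition $\pi$ and to $\xi_i=g_i/(q\sqrt L)$. The preceding law of $(\pi,\xi)$ has relative entropy at most $L\log L+kLq^2/2\le2L^2q^2$ with respect to this one. For $t>0$, the variational formula for relative entropy gives

$$t\langle Z,q^k\mathbf A_\pi(U_1,\dots,U_k)\rangle\le\frac{et^2}{2q^2}+2L^2q^2+\log\mathbb E_0\,e^{t\langle Z,a\rangle-t^2|a|^2/2}.$$

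The last term does not depend on $\pi$ or the $U_i$. Its expectation over $Z$ is at most $0$ by Jensen's inequality. Maximise the left side, take expectations, and choose $t=Lq^2$. ∎

### 4.2 The inverse theorem

For a vector-valued $F\in L^2(\gamma)$, let $w_d(F)$ be the squared norm of its Hermite component of degree $d$. For $u$-correlated $Z,Z'$ we have [14]

$$\mathbb E\langle F(Z),F(Z')\rangle=\sum_{d\ge0}u^dw_d(F). \tag{2}$$

**Theorem 4.2.** *For every integer $\kappa\ge0$ and every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\chi:\mathbb R^n\to\mathbb R^m$ satisfy $|\chi|\le1$. Let $j\ge1$ and $M\ge\max(j,2)$, and suppose that*

$$w_d(\chi^{\otimes j})\ge M^{-j}\quad\text{for some }d\le(\kappa+1-\varepsilon)j.$$

*Then there is a subspace $V\subseteq\mathbb R^m$ with $\dim V\le jn^\kappa$ and $\gamma(|\Pi_V\chi|\ge M^{-C})\ge M^{-Cj}$.*

*Proof.* Consider tensors $U$ with $j$ *output* legs $\mathbb R^m$ and $d$ *input* legs $\mathbb R^n$. Let $\mathrm{He}_d(z)$ be the Hermite tensor, that is, the degree-$d$ Hermite component of $z^{\otimes d}$. Let $\mathcal I(U)(z)$ be the contraction of the input legs of $U$ with $\mathrm{He}_d(z)/\sqrt{d!}$. The map $\mathcal I$ is a partial isometry onto the functions of Hermite degree $d$. The tensor $\mathbf A=\mathcal I^*(\chi^{\otimes j})$ therefore satisfies

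$$\langle\mathbf A,U\rangle=\mathbb E\langle\chi^{\otimes j},\mathcal I(U)\rangle,\qquad M^{-j}\le|\mathbf A|^2\le1. \tag{3}$$

If $Z_1,\dots,Z_d$ are independent standard Gaussians and $Z=d^{-1/2}\sum_i Z_i$, then $\mathbb E[Z_1\otimes\dots\otimes Z_d\mid Z]=d^{-d/2}\mathrm{He}_d(Z)$. Jensen's inequality and $d^d\le e^dd!$ give

$$\mathbb E\|\mathcal I(U)\|_{\rm inj}\le e^{d/2}\,\mathbb E\|U[Z_1,\dots,Z_d]\|_{\rm inj}. \tag{4}$$

This is trivially true for $d=0$ as well.

Call $\mathbf A'$ a *reduction* of $\mathbf A$ if it is obtained by contracting some input legs, possibly none, with a unit tensor $U'$. Suppose $d'$ input legs remain. Apply (3) and (4) to $U=\mathbf A'\otimes U'$. The tensor $\chi^{\otimes j}$ is a product of vectors of norm at most one, and the Gaussian contraction of $U'$ has second moment one. Hence

$$|\mathbf A'|^2\le e^{d/2}\,\mathbb E\|\mathbf A'[Z_1,\dots,Z_{d'}]\|_{\rm inj}.$$

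Put $L=(\kappa+2)j$. On tensors with $j$ legs we have $q^j\|\cdot\|_{\rm inj}\le\Phi_q$. So $d'$ applications of Lemma 4.1 show that every reduction satisfies

$$\Phi_q(\mathbf A')\ge q^j(7L)^{-d}|\mathbf A'|^2\qquad\text{for all }q\ge1. \tag{5}$$

Set $\delta=\varepsilon/(5\kappa+5)$. Choose $M_0$ with $M\le M_0\le M^C$ and $(7L)^d\le M_0^j$. Suppose we have a reduction with $|\mathbf A'|\ge M_i^{-j}$, starting with $\mathbf A'=\mathbf A$ and $i=0$. Put $q=M_i^{3/\delta}$ and $M_{i+1}=q^{\kappa+2}$. By (5), some partition $\pi$ has $q^{|\pi|}\|\mathbf A'\|_\pi\ge q^{(1-\delta)j}$. Since $\|\mathbf A'\|_\pi\le1$ and $|\pi|\le L$,

$$|\pi|\ge(1-\delta)j,\qquad\|\mathbf A'\|_\pi\ge M_{i+1}^{-j}. \tag{6}$$

Let $(U_b)$ be unit tensors attaining this norm. If at least $\delta j$ blocks have no output leg, contract those blocks with their $U_b$. The result is a reduction of norm at least $M_{i+1}^{-j}$, and we repeat the step with it. Each repetition removes at least $\delta j$ input legs, so there are at most $(\kappa+1)/\delta$ repetitions. We end with a partition satisfying (6), with $M_*:=M_{i+1}\le M^C$, in which fewer than $\delta j$ blocks have no output leg.

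At least $(1-2\delta)j$ blocks now share the $j$ output legs. Hence at least $(1-4\delta)j$ blocks have exactly one output leg. At most $d/(\kappa+1)\le(1-5\delta)j$ blocks have more than $\kappa$ input legs. So at least $\delta j$ blocks have exactly one output leg and at most $\kappa$ input legs. For each of these, $U_b$ is a matrix with $m$ rows and at most $n^\kappa$ columns. Let $V$ be the span of all their columns. Then $\dim V\le jn^\kappa$.

Let $U$ be the product of all the $U_b$ and the tensors contracted earlier. Then $|U|=1$, and $\mathcal I(U)$ is unchanged when $\Pi_V$ acts on the selected output legs. By (3), (6) and the Cauchy–Schwarz inequality,

$$M_*^{-j}\le\langle\mathbf A,U\rangle\le\big(\mathbb E|\Pi_V\chi|^{2\delta j}\big)^{1/2}.$$

Consequently $\gamma(|\Pi_V\chi|\ge M_*^{-2/\delta})\ge M_*^{-2j}-M_*^{-4j}\ge M_*^{-4j}$. ∎

## 5 Theoretical Guarantee

### 5.1 The upper bound

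**Theorem 5.1.** *Let $P$ satisfy (A1), let $\kappa\ge0$ be an integer, and let $\rho^{\kappa+1}<\tau\le1$. If $\kappa\ge1$, assume (A2) as well. If $\kappa=0$, put $R=1$. There is $C=C(\rho,\tau,\kappa,B)$ such that, for all $s\ge1$, every $\phi:\Omega\to\mathbb R^m$ with $|\phi|\le1$ and $\|\Sigma_\phi\|_{\rm op}\le1/s$ satisfies*

$$P\big(\langle\phi(x),\phi(y)\rangle\ge\tau\big)\le C\log^C(3Rs)\Big(\frac{n^\kappa}{s}\Big)^{\theta}.$$

The proof follows a random walk that moves only between points with similar embeddings. The inverse theorem shows that this walk remembers a low-dimensional subspace determined by its starting point. Hypercontractivity limits how much it can remember.

*Proof.* Let $E$ be the event in question and $p=P(E)$. We may assume $p\ge1/s$, since $\theta<1$. Put

$$\Lambda=\log(4B/p),\qquad\Lambda_1=\Lambda+\log R.$$

Fix $\varepsilon\in(0,1/2)$ with $\tau\ge\rho^{\kappa+1-2\varepsilon}$. Let $\ell$ be the least even integer such that $M=\rho^{-\ell}$ satisfies

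$$M\ge(\ell+3)\Lambda_1,\qquad M^\varepsilon\ge36.$$

Then $\ell\le C\log(2\Lambda_1)$. Write $u=1/M=\rho^\ell$.

**Step 1: the walk.** Let $E_x=\{y:(x,y)\in E\}$. Define $\Omega_0=\Omega$ and

$$\Omega_{i+1}=\{x\in\Omega_i:T(x,E_x\cap\Omega_i)\ge p/4\},\qquad\Omega_*=\bigcap_i\Omega_i.$$

Stage $i$ removes at most $(p/2)\,\mu(\Omega_i\setminus\Omega_{i+1})$ of the mass of $E$, so $P(E\cap\Omega_*^2)\ge p/2$. Every $x\in\Omega_*$ has $T(x,E_x\cap\Omega_*)\ge p/4$.

Condition $P$ on $E\cap\Omega_*^2$. The marginal $\nu$ and Markov kernel $H$ of this symmetric law satisfy

$$\nu\le(4/p)\mu,\qquad H(x,\cdot)\le(4/p)T(x,\cdot)\quad(x\in\Omega_*). \tag{7}$$

Let $X_0,X_1,\dots$ be the stationary chain with kernel $H$. The operator $H$ is a self-adjoint contraction on $L^2(\nu;\mathbb R^m)$, and $\langle\phi,H\phi\rangle_\nu\ge\tau$. The spectral measure of $\phi$ has mass at most one and $\ell$ is even. Hölder's inequality therefore gives

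$$\langle\phi,H^\ell\phi\rangle_\nu\ge\tau^\ell\ge36\,u^{\kappa+1-\varepsilon}. \tag{8}$$

**Step 2: slow decay yields a subspace.** We claim that there is a constant $C_1\ge2$ with the following property. If $|\chi|\le1$ and

$$\langle\chi,H^\ell\chi\rangle_\nu\ge u^{\kappa+1-\varepsilon}, \tag{9}$$

then some subspace $V$ satisfies

$$\dim V\le Mn^\kappa,\qquad\mu\big(|\Pi_V\chi|\ge M^{-C_1}\big)\ge\exp(-M^{C_1}). \tag{10}$$

Write $K(x,y)=\langle\chi(x),\chi(y)\rangle$. The left side of (9) is $\mathbb EK(X_0,X_\ell)$. By (7), the law of $(X_0,X_\ell)$ is at most $(4/p)^{\ell+1}P^{(\ell)}$.

*Case $\kappa\ge1$.* Let $j$ be the least even integer with $j\ge(\ell+1)\Lambda_1$. Then $j\le M$. Write $w_d=w_d((\chi\circ G)^{\otimes j})$. Jensen's inequality, (A2) and (2) give

$$u^{(\kappa+1-\varepsilon)j}\le\mathbb EK(X_0,X_\ell)^j\le e^j\sum_du^dw_d.$$

We have $\sum_d w_d\le1$ and $u^{\varepsilon/2}\le1/6$. So the terms with $d>(\kappa+1-\varepsilon/2)j$ contribute at most half of the left side. Since $\sum_d u^d\le2$, some remaining $d$ has

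$$w_d\ge\tfrac14\big(u^{\kappa+1-\varepsilon}/e\big)^j\ge M^{-(\kappa+1)j}.$$

Theorem 4.2, applied with $\varepsilon/2$ and $M^{\kappa+1}$, gives (10).

*Case $\kappa=0$.* Here only (A1) is available. Put $t=M^2$, and suppose that $\mu(|\langle v,\chi\rangle|\ge u)\le e^{-t}$ for every unit vector $v$. Then $\mathbb E_{\mu\otimes\mu}e^{tK}\le2e^{tu}$. For a standard Gaussian $g\in\mathbb R^m$, set

$$f_g=\exp\big(\sqrt t\langle g,\chi\rangle-t|\chi|^2/2\big),\qquad\text{so that}\quad\mathbb E_gf_g(x)f_g(y)=e^{tK(x,y)}.$$

Iterating (A1) gives $\langle f,T^\ell f\rangle_\mu\le B^\ell\|f\|_{1+u}^2$. With $\vartheta=2u/(1+u)$, two applications of Hölder's inequality give

$$\mathbb E_{P^{(\ell)}}e^{tK}\le B^\ell\big(\mathbb E_g\|f_g\|_1^2\big)^{1-\vartheta}\big(\mathbb E_g\|f_g\|_2^2\big)^\vartheta\le2B^\ell e^{3tu}.$$

By Jensen's inequality, $t\,\mathbb EK(X_0,X_\ell)\le(\ell+2)\Lambda+3tu\le4tu$. This contradicts (9), because $4u<u^{1-\varepsilon}$. Hence (10) holds for a line $V$.

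**Step 3: decomposition.** Start with $\chi=\phi$. While (9) holds, take a subspace $V_i$ from (10), let $S_i=\{|\Pi_{V_i}\chi|\ge M^{-C_1}\}$, and replace $\chi$ by $\chi-\mathbf 1_{S_i}\Pi_{V_i}\chi$.

Each replacement lowers $|\chi|^2$ by at least $M^{-2C_1}$ on $S_i$ and leaves it unchanged elsewhere. The process therefore stops after at most $M^{2C_1}\exp(M^{C_1})$ rounds, and each point lies in at most $M^{2C_1}$ of the sets $S_i$. Put $V(x)=\sum_{i:\,x\in S_i}V_i$. This subspace takes at most $N$ values and has dimension at most $D$, where

$$\log N\le M^{4C_1},\qquad D=M^{2C_1+1}n^\kappa.$$

For the final $\chi$, the function $\phi_0=\phi-\chi$ satisfies $|\phi_0|\le2$ and $\phi_0(x)\in V(x)$. The operator $H^\ell$ is positive semidefinite and (9) fails for $\chi$. By (8) and the Cauchy–Schwarz inequality, $\langle\chi,H^\ell\phi\rangle_\nu\le\frac16\langle\phi,H^\ell\phi\rangle_\nu$. Hence

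$$\langle\phi_0,H^\ell\phi\rangle_\nu\ge\tau^\ell/2. \tag{11}$$

**Step 4: the correlation persists at a later time.** Let $k_0=\lceil4C_1\ell\rceil$, so that $\rho^{k}\log N\le1$ for all $k\ge k_0$. For an integer $J\ge k_0$, consider the polynomial

$$b(t)=\sum_{i=k_0}^J\binom Ji t^{2i}(1-t^2)^{J-i}.$$

On $[-1,1]$ it is a binomial tail probability, so $0\le1-b(t)\le\min\{1,2^{k_0}(1-t^2/2)^J\}$. Choose $J\le C\ell$ such that $1-b(t)\le\tau^\ell/16$ whenever $|t|\ge\tau/16$. Then $|t^\ell(1-b(t))|\le\tau^\ell/16$ on all of $[-1,1]$. By (11) and the spectral theorem,

$$\langle\phi_0,H^\ell b(H)\phi\rangle_\nu\ge\tau^\ell/4.$$

The monomials of $t^\ell b(t)$ have degrees between $k_0$ and $\ell+2J$, and the absolute values of its coefficients sum to at most $3^J$. So some $k$ in this range has $|\langle\phi_0,H^k\phi\rangle_\nu|\ge3^{-J}\tau^\ell/4$. Since $\phi_0(X_0)\in V(X_0)$ and $|\phi_0|\le2$, there is a constant $C_2>0$ such that

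$$\mathbb E\big|\Pi_{V(X_0)}\phi(X_k)\big|^2\ge e^{-C_2\ell}. \tag{12}$$

**Step 5: the walk forgets.** Put

$$\eta=\frac{e^{-C_2\ell}}{2(k+1)},\qquad\alpha_*=\frac{\Lambda+\log(1/\eta)}{\theta}.$$

Consider a measure on $\Omega_*$ of mass at most one whose $\mu$-density $f$ is at most $e^\alpha$. Let $f'$ be its density after one step of $H$. By (7), $f'\le(4/p)Tf$. So (A1) gives

$$\|f'\|_{1+1/\rho}\le e^\Lambda\|f\|_{1+\rho}\le\exp\Big(\Lambda+\frac{\rho\alpha}{1+\rho}\Big).$$

Let $\alpha'=\rho\alpha+(1-\rho)\alpha_*$. The set $\{f'>e^{\alpha'}\}$ has $\mu$-measure at most $e^{-\alpha'}$. By Hölder's inequality,

$$\int_{f'>e^{\alpha'}}f'\,d\mu\le\exp\Big(\Lambda+\frac{\rho\alpha-\alpha'}{1+\rho}\Big)=\eta.$$

Thus, after discarding mass at most $\eta$, one step multiplies $\alpha-\alpha_*$ by $\rho$.

The values of $V(X_0)$ that have probability below $\eta/N$ have total probability at most $\eta$. Given any other value, the density of $X_0$ is at most $4N/(p\eta)\le Ne^{\alpha_*}$. Apart from mass $k\eta$, the conditional density of $X_k$ is then at most $\exp(\alpha_*+\rho^k\log N)\le e^{\alpha_*+1}$. Every fixed subspace $V$ of dimension at most $D$ has $\mathbb E_\mu|\Pi_V\phi|^2\le D/s$. Therefore

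$$\mathbb E\big|\Pi_{V(X_0)}\phi(X_k)\big|^2\le(k+1)\eta+e^{\alpha_*+1}D/s.$$

Comparing this with (12) gives $s\le e^{C\ell}n^\kappa e^{\Lambda/\theta}$. Equivalently, $p\le4Be^{C\theta\ell}(n^\kappa/s)^\theta$. The theorem follows from $\ell\le C\log(2\Lambda_1)$ and $\Lambda_1\le\log(4BRs)$. ∎

### 5.2 A matching construction

**Theorem 5.2.** *Let $P$ be the $\rho$-correlated Gaussian law or the spherical law $P_r$. Let $\kappa\ge0$ be an integer and $\tau<\rho^\kappa$. There are $c,C>0$, depending only on $\rho,\tau,\kappa$, such that whenever $s\ge1$ and $n\ge\max(C,\log^2s)$, some unit-norm embedding has $s(\phi)\ge s$ and*

$$P\big(\langle\phi(x),\phi(y)\rangle>\tau\big)\ge\frac{c}{\log(3s)}\min\Big\{1,\Big(\frac{n^\kappa}{s}\Big)^\theta\Big\}.$$

*Proof.* Take $\kappa+1$ disjoint blocks of $h=\lfloor n/(\kappa+1)\rfloor$ coordinates. Let $x^0,\dots,x^\kappa$ be the directions of $x$ in these blocks. They are independent and uniform on the unit sphere of $\mathbb R^h$. Given a finite partition of that sphere, let $e(x^0)$ be the one-hot label of the cell containing $x^0$, and define

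$$\phi(x)=e(x^0)\otimes x^1\otimes\dots\otimes x^\kappa.$$

Put $N=\max(1,s/h^\kappa)$. If every cell has measure at most $1/N$, then $s(\phi)\ge Nh^\kappa\ge s$.

Let $t^2=2\log N+C_0$. For a standard Gaussian $g\in\mathbb R^h$, let $S(g)$ be the cap $\{v:\langle g,v\rangle\ge t\}$ if $|g|^2\le h+16t^2$, and the empty set otherwise. The standard bound $e^{-ha^2/2}$ for the measure of $\{v_1\ge a\}$ shows that $S(g)$ has measure at most $\exp(-t^2/2+8t^4/h)$. Since $\log^2N\le n$, this is at most $1/N$ when the constant $C_0\ge1$, and then $n$, are large enough.

Draw such caps independently and assign each point to the first cap that contains it. Once the uncovered set has measure at most $1/N$, merge all later cells into one.

Let $v,v'$ be unit vectors with inner product $\rho'\ge0$, and put $t_1=(t+1/t)\sqrt{2/(1+\rho')}$. Both vectors lie in $S(g)$ if the following three conditions hold:

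* the component of $g$ along $v+v'$ lies in $[t_1,t_1+1/t]$;
* its component along $v-v'$ has absolute value at most $1/t$;
* its remaining part has squared norm at most $h$.

Together these have probability at least $ct^{-2}e^{-t^2/(1+\rho')}$. The probability that $S(g)$ contains at least one of $v,v'$ is at most $2e^{-t^2/2}$. So $v$ and $v'$ share a cell with probability at least

$$ct^{-2}\exp\Big(-\frac{t^2}{2}\cdot\frac{1-\rho'}{1+\rho'}\Big). \tag{13}$$

Call $(x,y)$ *typical* if its cosine lies in $[\rho,\rho+n^{-1/4}]$ and $\langle x^i,y^i\rangle\ge\rho-C/\sqrt n$ for all $i$. Under either pair law, the first condition has probability at least $1/2-o(1)$. Both laws are rotation invariant, and the squared norm of a block of a uniform unit vector has mean $h/n$ and variance $O(1/n)$. Chebyshev's inequality and polarisation therefore show that a pair is typical with probability at least $1/4$.

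For a typical pair, (13) applied to $x^0,y^0$ is at least $ct^{-2}N^{-\theta}$, because $t^2=O(\sqrt n)$. If $x^0$ and $y^0$ share a cell, then $\langle\phi(x),\phi(y)\rangle\ge(\rho-C/\sqrt n)^\kappa>\tau$. Averaging over the random partition gives one for which the typical pairs alone supply the stated probability. ∎

This embedding can be approximated in measure by a ReLU network followed by normalisation. The inequality in the event is strict, and we may start from $2s$ in place of $s$. So the same bound is attained by such networks.

## 6 The Stable Rank as a Measure of Robustness

### 6.1 The optimal astuteness curve

**Theorem 6.1.** *Let the data be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. Fix $0<r<\sqrt2$ and $\lambda_\kappa<\lambda<\lambda_{\kappa+1}$, with $\lambda_\kappa$ as in (1). For $s\ge1$, let $A^*$ be the supremum of $A_{r,\lambda}(\phi)$ over unit-norm embeddings with $s(\phi)\ge s$, and put*

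$$Q=\min\Big\{1,\Big(\frac{n^\kappa}{s}\Big)^{r^2/(4-r^2)}\Big\}.$$

*There are $c,C>0$, depending only on $r$ and $\lambda$, such that*

$$\frac{c\,Q}{\log(3s)}\le A^*\le C\log^C(3ns)\,Q,$$

*where the lower bound requires $n\ge\max(C,\log^2s)$. For $\lambda<1$, the factor $\log(3ns)$ may be replaced by $\log(3s)$.*

*Proof.* We have $\theta=r^2/(4-r^2)$ and $\lambda_\kappa^2r^2=2-2\rho^\kappa$. If $|\phi(x)-\phi(y)|\le\lambda|x-y|\le\lambda r$, then

$$\langle\phi(x),\phi(y)\rangle\ge1-\lambda^2r^2/2>\rho^{\kappa+1}.$$

Theorem 5.1 and Lemma 3.4 give the upper bounds.

For the lower bound, choose $\tau<\rho^\kappa$ with $2-2\tau<\lambda^2r^2$. The typical pairs in the proof of Theorem 5.2 have $|x-y|^2\ge r^2-2n^{-1/4}$. For large $n$, those with $\langle\phi(x),\phi(y)\rangle>\tau$ therefore satisfy the Lipschitz inequality. ∎

The steps $\lambda_\kappa$ increase to $\sqrt2/r$. Beyond this limit the stable rank imposes no restriction, since every one-hot embedding then has astuteness tending to one as $n\to\infty$. The implication also runs in only one direction. The map $(\cos Nx_1,\sin Nx_1)$ has stable rank at most two and an arbitrarily large Lipschitz constant.

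### 6.2 Stable rank and explanation robustness

An explanation of $\phi$ at $x$ is a matrix $\Psi(x)\in\mathbb R^{m\times n}$. Its column $\Psi_i(x)$ holds the attributions of feature $i$ to all $m$ outputs.

Integrated Gradients and SHAP are *complete*: the sum $\sum_i\Psi_i(x)$ equals $\phi(x)$ minus a constant. Hence $\sum_i|\Psi_i(x)-\Psi_i(y)|\ge|\phi(x)-\phi(y)|$. With this distance between explanations, the upper bound of Theorem 6.1 holds for the astuteness of every complete explainer.

For SHAP, SmoothGrad and LIME we also obtain a bound on cosine similarity, without assuming that $\phi$ has unit norm. Let the data be standard Gaussian. SHAP is the Shapley value of the game $S\mapsto\mathbb E[\phi\mid x_S]$. SmoothGrad with noise level $\sigma$ is

$$\Psi(x)=\nabla_x\mathbb E\phi(x+\sigma Z)=\sigma^{-1}\mathbb E\big[\phi(x+\sigma Z)Z^T\big].$$

This is also the least-squares slope returned by continuous LIME with Gaussian sampling [9]. We measure $\phi$ on the inputs at which the explainer evaluates it. Their law is $\gamma$ for SHAP, and $N(0,(1+\sigma^2)I)$ for the other two explainers.

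**Theorem 6.2.** *Suppose that $\mathbb E|\phi|^2=1$ and $s(\phi)=s$ on these inputs. Let $a>0$. Put $s'=a^2s$ for SHAP, and $s'=a^2\sigma^2s/n$ for SmoothGrad and continuous LIME. If $s'\ge1$ and $\rho^{\kappa+1}<\tau\le1$, then for $\rho$-correlated $x,y$,*

$$\mathbb P\Big(|\Psi(x)|,|\Psi(y)|\ge a\ \text{ and }\ \frac{\langle\Psi(x),\Psi(y)\rangle}{|\Psi(x)||\Psi(y)|}\ge\tau\Big)\le C\log^C(3s')\Big(\frac{n^\kappa}{s'}\Big)^\theta,$$

*where $C=C(\rho,\tau,\kappa)$.*

*Proof.* Let $U$ be a matrix with columns $u_i$ and $|U|=1$. Then $\sum_i\mathbb E\langle\phi,u_i\rangle^2\le1/s$.

For SHAP, let $\phi=\sum_S\phi_S$ be the orthogonal Hoeffding decomposition. Since $\mathbb E[\phi\mid x_S]=\sum_{S'\subseteq S}\phi_{S'}$, the Shapley values are $\Psi_i=\sum_{S\ni i}\phi_S/|S|$. Orthogonality and convexity give

$$\mathbb E\langle\Psi,U\rangle^2=\sum_{S\ne\emptyset}\mathbb E\Big(\frac1{|S|}\sum_{i\in S}\langle\phi_S,u_i\rangle\Big)^2\le\sum_i\sum_S\mathbb E\langle\phi_S,u_i\rangle^2\le\frac1s.$$

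For the other two explainers, $\langle\Psi(x),U\rangle=\sigma^{-1}\sum_i\mathbb E[\langle\phi(x+\sigma Z),u_i\rangle Z_i]$. The Cauchy–Schwarz inequality gives $\mathbb E\langle\Psi,U\rangle^2\le n/(\sigma^2s)$.

In each case the map $F=\mathbf 1_{\{|\Psi|\ge a\}}\Psi/|\Psi|$ satisfies $|F|\le1$ and $\|\Sigma_F\|_{\rm op}\le1/s'$. Apply Theorem 5.1 to $F$. ∎

When the stable rank is large, the explanations on almost every pair are therefore small or dissimilar.

The powers of $n$ at which this begins are optimal. For $k\ge1$, let $\phi$ list the monomials $\prod_{i\in S}x_i$ with $|S|=k$, scaled to have mean square one. Its stable rank is $\binom nk$. The SHAP explanations have inner product $\langle\phi(x),\phi(y)\rangle/k$, and SmoothGrad returns the gradient because $\phi$ is multilinear. By the law of large numbers, the norms of these explanations tend to positive constants as $n\to\infty$. Their cosine similarity tends to $\rho^k$ for SHAP and to $\rho^{k-1}$ for SmoothGrad and LIME. We do not claim that the exponent $\theta$ is optimal for each individual explainer.

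### 6.3 The embedding matrix as a certificate

In practice the stable rank is computed from a sample. A held-out sample of any size is unlikely to overstate it by much.

**Proposition 6.3.** *Let $\phi$ be a fixed unit-norm embedding, and let $\mathbf X$ be its embedding matrix on $N$ independent samples. Put $\hat s=|\mathbf X|^2/\|\mathbf X\|_{\rm op}^2$. For $t\ge2$, we have $s(\phi)>\hat s/t$ with probability at least $1-e^{-t/8}$.*

*Proof.* Write $s=s(\phi)$. Since $\hat s\le N$, we may assume $N\ge ts$. Let $v$ be a top unit eigenvector of $\Sigma_\phi$. If $\hat s\ge ts$, then $\sum_i\langle v,\phi(x_i)\rangle^2\le N/(2s)$. The summands are independent, lie in $[0,1]$ and have mean $1/s$. By Chernoff's bound, this event has probability at most $e^{-N/(8s)}\le e^{-t/8}$. ∎

## 7 Conclusions and Future Work

We proved that a large stable rank forces low astuteness, as proposed in [1], and found the optimal rate up to logarithmic factors for Gaussian and spherical data. The rate is attained by the tensor product of a hash with a polynomial feature map, and the integer degree of that map produces the staircase. The bound passes to the explanations of the network.

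The constants in our proofs are large and deteriorate as $\lambda$ approaches a step, so the results describe scaling laws and do not yet give practical numerical certificates. The behaviour at the steps and the correct logarithmic factors remain open. It also remains to find the higher steps for general log-Sobolev data, and the optimal exponent for each individual explainer.
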